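# Linear inequalities for bounded products that share variables

Claude

*Autonomous unpublished manuscript*

Global solvers for mixed-integer nonlinear programming (MINLP) treat problems of the form

$$\min\{g_0(x):\ g_i(x)\le 0,\ i=1,\dots,m,\ \ x\in\mathbb Z^p\times\mathbb R^{n-p}\}$$

by giving each nonlinear term its own variable and relaxing the equation that defines it. Branching and bound reduction then narrow the ranges of these new variables. A product therefore often has bounds that do not follow from those of its factors. Belotti, Miller and Namazifar [3] turned such bounds into cuts, the *lifted tangent inequalities*, which they separate for one product at a time.

The products of a model usually share variables, and their joint convex hull can be much tighter than a term-by-term relaxation. This paper determines for which patterns of bilinear products the inequalities of the joint hull can be found in polynomial time. For a simple graph $G=(V,E)$ and rational bounds $0\le\ell<u$, let

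$$M_G=\{(x,z)\in\mathbb R^V\times\mathbb R^E:\ z_{ij}=x_ix_j\ \ \forall ij\in E,\ \ (x,z)\in[\ell,u]\}.$$

Write $M_G^\star$ when the bounds on $z$ are implied by those on $x$. We consider two problems, each with a rational tolerance $\varepsilon>0$.

- **Optimization.** Report that $M_G$ is empty, or compute the minimum of a rational linear function over $M_G$ to within $\varepsilon$.
- **Separation.** Given a rational point $y$, either assert correctly that $y$ is within distance $\varepsilon$ of $\operatorname{conv}M_G$, or return a linear inequality that is valid for $M_G$ and violated by $y$.

*Polynomial time* means polynomial in the bit length of the input, hence in $\log(1/\varepsilon)$. A tolerance is natural here, since the optimal value can be a sum of square roots even when $G$ is a matching.

**Theorem 1** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs.*

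*(a) If some path is missing from $\mathcal G$, then Optimization and Separation are solvable in polynomial time for $G\in\mathcal G$.*

*(b) Otherwise both are NP-hard, already for paths with all bounds in $[1/4,4]$.*

The classes in (a) are those of bounded *treedepth* [12]. For $M_G^\star$, bounded *treewidth* suffices, so product bounds change the graph parameter that governs tractability. They also change the geometry of the hull. Call a set *semidefinite representable* if it is an affine image of an affine section of a cone of positive semidefinite matrices.

**Theorem 2** *If $G$ contains a path on eight vertices, then there are bounds for which $\operatorname{conv}M_G$ is not semidefinite representable. It suffices to take all factors in $[1,2]$ and to bound four products above by $2$.*

Theorem 1(a) follows from Theorem 3, which applies to all polynomial programs with bounded variables and fixed treedepth. The exponent of its running time depends on the treedepth.

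## 1. Linear Inequalities for One Product and for $M_G^\star$

When $G$ is a single edge, the McCormick inequalities [11], the bounds and the lifted tangent inequalities describe $\operatorname{conv}M_G$ [3]. Nguyen et al. [14] treat other exponents, and Anstreicher et al. [1] give a second-order cone description. Zhang et al. [20] add the squares of the two factors. Oh and Yang [15] convexify a set with several bilinear constraints and one common variable.

The hull of $M_G^\star$ is an affine image of the Boolean quadric polytope of $G$. Padberg [16] showed that the McCormick inequalities describe it when $G$ is a forest. It has a linear formulation of polynomial size whenever the treewidth is bounded (see [4]). On paths, then, both of our negative results are caused by the product bounds alone.

For polynomial programs of bounded treewidth, Bienstock and Muñoz [4] construct linear programs whose solutions are $\varepsilon$-feasible and whose size is polynomial in $1/\varepsilon$. Del Pia and Khajavirad [7] study the role of treewidth in box-constrained quadratic programs, and show that quartic objectives are NP-hard on paths.

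## 2. Linear and Conic Inequalities for Paths

**Hardness.** If every other product along a path is held near $1$, the last factor records the product of the remaining ones. We use this to encode Subset Sum.

*Proof of Theorem 1(b).* Let $a_1,\dots,a_m$ be positive integers with sum $A$, and let the target $t$ be an integer with $0<t<A$. Put

$$\gamma=\frac1{72m^2A^2},\qquad \eta=\frac{\gamma}{100m}.$$

Compute rationals $r_i$ with $a_i/A\le\ln r_i\le a_i/A+\eta$, so that $r_i<3$. On the path $x_0,\dots,x_{2m}$ impose these bounds:

- $x_0$ and each product $x_{2i-2}x_{2i-1}$ lie in $[1,1+\eta]$;
- each product $w_i:=x_{2i-1}x_{2i}$ lies in $[1,r_i]$;
- $x_{2m}$ has rational bounds whose logarithms lie on opposite sides of $t/A$, each at a distance between $2m\eta$ and $3m\eta$ from it;
- all other factors lie in $[1/4,4]$.

By telescoping, every feasible point satisfies $|\sum_i\ln w_i-t/A|\le4m\eta$.

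Let $c_i=\ln r_i/(r_i-1)$ and $\pi_i(w)=\ln w-c_i(w-1)$. The function $\pi_i$ vanishes at $1$ and $r_i$, and $\pi_i''\le-1/9$ between them. Hence $\pi_i(w)\ge(w-1)(r_i-w)/18$ on $[1,r_i]$. Consider the affine objective

$$F=\frac tA-\sum_ic_i(w_i-1)=\sum_i\pi_i(w_i)+\Big(\frac tA-\sum_i\ln w_i\Big).$$

Suppose some subset sums to $t$. Take $w_i=r_i$ on that subset and $w_i=1$ elsewhere, and set $x_0$ and the other products to $1$. This point is feasible and has $F\le0$.

Suppose no subset sums to $t$. At every feasible point, some $\ln w_i$ is then at distance at least $1/(2mA)$ from both $0$ and $\ln r_i$. Otherwise some subset sum $t'$ would satisfy $|t'-t|/A\le1/(2A)+5m\eta<1/A$. For this index $\pi_i(w_i)\ge\gamma$, so $F\ge0.96\gamma$.

Rounding each $c_i$ to within $\eta$ changes $F$ by at most $0.02\gamma$. Thus Optimization with $\varepsilon=\gamma/4$ decides the instance.

For Separation, set $x_0$ and all $x_{2i-2}x_{2i-1}$ to $1+\eta/2$, and take $\ln w_i=ta_i/A^2$. Every bound then holds with slack $\Omega(\eta)$. For some $\delta=\Omega(\eta)$, the points $x$, $x+\delta e_i$ and $x+\delta(e_i+e_j)$, $ij\in E$, are therefore feasible. Their images in $M_G$ span a simplex of determinant $\pm\delta^{|V|+2|E|}$. So the hull contains a ball whose radius has polynomial bit length, and the ellipsoid method reduces Optimization to Separation [9, Chapter 4]. ∎

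**Semidefinite Representations.** Scheiderer [17] showed that a semidefinite representation forces uniform sum-of-squares certificates; see also [8]. Bodirsky, Kummer and Thom [6] combined this with monomial substitutions to treat copositive cones. We follow their strategy at a corner of $M_G$. The first two lemmas are standard.

**Lemma 1** *Let $\psi$ be a semialgebraic map on $S$ such that $\operatorname{conv}\psi(S)$ is semidefinite representable. There is a finite-dimensional space $U$ of semialgebraic functions on $S$ such that, for every affine $h\ge0$ on $\psi(S)$, the function $h\circ\psi$ is a sum of squares of elements of $U$.*

*Proof.* Take a representation with matrices of least order, so that its affine section contains a positive definite matrix. Choose semialgebraically a feasible matrix $X(s)$ that maps to $\psi(s)$. Semidefinite duality gives $Y\succeq0$ and $\kappa\ge0$ with

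$$h(\psi(s))=\kappa+\langle Y,X(s)\rangle=\kappa+\|Y^{1/2}X(s)^{1/2}\|_F^2 .$$

Let $U$ be spanned by $1$ and the entries of $X(s)^{1/2}$. ∎

**Lemma 2** *Let $U$ be a finite-dimensional space of semialgebraic functions of $p\in(0,\frac12)^4$. There are $\delta>0$ and a nonsingular matrix $T$ of nonnegative integers with the following property. After the substitution $p_i=\prod_jw_j^{T_{ij}}$, every element of $U$ equals, on $(0,\delta)^4$, a convergent power series divided by a monomial.*

*Proof.* This is the argument of Jung and Abhyankar. Outside the zero set of a nonzero polynomial $\Delta(p)$, each element $g$ of a basis of $U$ is continuous and satisfies an equation $P_g(p,g)=0$, with $P_g$ squarefree in its last variable. We may assume that the leading coefficients and discriminants of all $P_g$ divide $\Delta$.

Substitute $p_1=w_1$ and $p_i=p_{i-1}^Nw_i$, with $N>\deg\Delta$. The lexicographically least monomial of $\Delta$, comparing exponents of $p_4$ first, now divides all the others. Thus $\Delta$ is a monomial times a polynomial that is nonzero at the origin.

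Over a small complex polydisc with the coordinate hyperplanes removed, the roots of $P_g$ form an unramified covering. Replacing each $w_j$ by a suitable power makes them single valued. Multiplied by the leading coefficient they are bounded, so these multiples extend holomorphically to the polydisc. By continuity, $g$ coincides with one root on $(0,\delta)^4$. ∎

The obstruction is the following relative of the Horn form, which appears in the work of Shaked-Monderer [18]:

$$\begin{aligned}Q(a,b,c,d,e)&=(a-b+c)^2+(c-d+e)^2-c^2+2bd\\&=(a-b+c-d+e)^2+2ad+2be-2ae.\end{aligned}$$

It is nonnegative on $\mathbb R^5_+$. The second expression shows this when $b\ge a$ or $d\ge e$, and the first shows it otherwise. Call a finite sum of monomials with rational exponents a *fractional polynomial*.

**Lemma 3** *On the positive orthant, $Q$ is not a sum of squares of fractional polynomials.*

*Proof.* Suppose $Q=\|g\|^2$ for a vector $g$ of fractional polynomials. The exponents of $g$ lie in half the Newton polytope of $Q$. They are therefore nonnegative with sum $1$, and $g$ is continuous on $\mathbb R_+^5$. The vector $g(0,0,1,0,0)$ has length $1$. Let $h$ be its inner product with $g$. Then

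$$h^2\le Q,\qquad h(0,0,1,0,0)=1.$$

Put $\mu=a-b+c$. Consider a homogeneous fractional polynomial in $a,b,c$, with nonnegative exponents, that vanishes at all positive zeros of $\mu$. Since the Fermat forms $X^N-Y^N+Z^N$ are irreducible, it is zero if its degree is below $1$, and a multiple of $\mu$ if its degree is $1$.

Write $h=\sum_\gamma h_\gamma$, where $h_\gamma$ has degree $\gamma\in[0,1]$ in $(d,e)$. Setting $d=e=0$ gives $h_0^2\le\mu^2$, so $h_0=\mu$.

Suppose $h_\gamma\ne0$ for some $\gamma\in(0,1)$, and take the least such $\gamma$. Replace $(d,e)$ by $(td,te)$ and let $t\to0$. Then

$$\mu^2+2t^\gamma\mu h_\gamma+o(t^\gamma)\le\mu^2+O(t),$$

so $\mu h_\gamma\le0$. Hence $h_\gamma$ vanishes where $\mu$ changes sign. Its degree in $(a,b,c)$ is $1-\gamma<1$, so $h_\gamma=0$, a contradiction.

Thus $h=\mu+h_1(d,e)$. By symmetry $h(0,0,c,d,e)=c-d+e$, and so $h=a-b+c-d+e$. At $(1,0,0,0,1)$ this gives $h^2=4>2=Q$. ∎

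*Proof of Theorem 2.* Let $x_1,\dots,x_8$ be the path, and let all factors lie in $[1,2]$. Give $z_{12},z_{34},z_{56},z_{78}$ the bounds $[1,2]$, and all other products the bounds $[1,4]$. Suppose that the hull is semidefinite representable. Projections and affine sections preserve this property. We may therefore keep only the coordinates of the path and pass to the face where the four products equal $2$.

This face is the convex hull of the points with

$$(x_1,\dots,x_8)=\Big(\frac1{s_1},\,2s_1,\,2s_2,\,\frac1{s_2},\,\frac1{s_3},\,2s_3,\,2s_4,\,\frac1{s_4}\Big),\qquad s\in[\tfrac12,1]^4 .$$

Put $p_i=1-s_i$ and $q_i=1/s_i-1$. The functions $p_i$, $q_i$, $p_iq_i=q_i-p_i$, $p_1p_2$, $q_2q_3$ and $p_3p_4$ are all affine in $(x,z)$. For $\lambda\in\mathbb R^4_{>0}$, so is

$$\begin{aligned}f_\lambda=1&+\sum_i\lambda_i^2p_iq_i+2(\lambda_1q_1-\lambda_2p_2-\lambda_3p_3+\lambda_4q_4)\\&-2\lambda_1\lambda_2p_1p_2+2\lambda_2\lambda_3q_2q_3-2\lambda_3\lambda_4p_3p_4 .\end{aligned}$$

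Let $\sigma_i=\lambda_i\sqrt{p_iq_i}$. Since $\lambda_ip_i\le\sigma_i\le\lambda_iq_i$, comparing term by term gives

$$f_\lambda\ge Q(\sigma_1,\sigma_2,1,\sigma_3,\sigma_4)\ge0 .$$

By Lemma 1, all the $f_\lambda$ are sums of squares from one space $U$ of functions of $p$. Restrict $U$ to the coordinates $w$ of Lemma 2. Choose positive weights $\omega_1,\dots,\omega_4$ that are linearly independent over $\mathbb Q$. Each nonzero series has a unique term of least weight. Gaussian elimination gives a basis $g_1,\dots,g_r$ whose least terms are distinct monomials $w^{m_1},\dots,w^{m_r}$.

Fix $v\in\mathbb R^4_{>0}$, put $w_j=\tau^{\omega_j}v_j$, and let $\tau\to0^+$. Then

$$b_\tau(v):=\big(\tau^{-\omega\cdot m_l}g_l(w)\big)_{l}\ \longrightarrow\ b_0(v):=(v^{m_l})_l .$$

Take $\lambda_i=\tau^{-(T\omega)_i}$ and $y_i=\prod_jv_j^{T_{ij}}$. Then $\lambda_ip_i=y_i$ and $\lambda_iq_i\to y_i$. There are matrices $Y_\tau\succeq0$, independent of $v$, such that

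$$b_\tau(v)^\top Y_\tau\,b_\tau(v)=f_\lambda\ \longrightarrow\ Q(y_1,y_2,1,y_3,y_4).$$

Evaluating at $r$ points $v$ where the vectors $b_0(v)$ are linearly independent shows that $Y_\tau$ stays bounded. A limit point expresses $Q(y_1,y_2,1,y_3,y_4)$ as a sum of squares of Laurent polynomials in $v$. Since $T$ is nonsingular, these are fractional polynomials in $y$. After homogenization this contradicts Lemma 3. ∎

## 3. Linear Inequalities for Graphs without Long Paths

Consider the problem

$$\inf\Big\{\sum_jf_j(x):\ C_1(x),\dots,C_m(x)\text{ hold},\ \ x\in[\ell,u]\subset\mathbb R^n\Big\}.\tag{1}$$

Each $f_j$ is a polynomial, and each $C_i$ is a Boolean combination of polynomial equations and inequalities. Coefficients and bounds are rationals of any sign, and degrees are written in unary. Binary variables can be modeled by $x_i^2=x_i$. The *interaction graph* joins two variables if they occur in the same $f_j$ or $C_i$.

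**Theorem 3** *Fix $k$, and suppose the interaction graph of (1) has no path on more than $k$ vertices. Then feasibility can be decided exactly in polynomial time. If (1) is feasible, one can compute in polynomial time its value to within $\varepsilon$, and a rational box with sides at most $\varepsilon$ that contains a feasible $\varepsilon$-optimal point.*

We use two results of real algebraic geometry [2, Chapters 13 and 14]. When the total number of variables is fixed and degrees are written in unary:

- quantifiers can be eliminated from a first-order formula over $\mathbb R$ in polynomial time;
- the realizable sign vectors of a family of polynomials can be listed in polynomial time.

Dynamic programming reduces (1) to operations on value functions of at most $k$ variables. The difficulty lies in adding them, because a sum of $n$ algebraic functions can have degree $2^n$. Vigneron [19] optimizes such sums in fixed dimension in time polynomial in $1/\varepsilon$. To reach $\log(1/\varepsilon)$, we replace each value function by a piecewise *rational* function, since the degrees of rational functions only add under summation.

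Analytic parametrizations of semialgebraic sets in a related spirit are due to Binyamini and Novikov [5]. Our construction is explicit and starts from Newman's rational approximation of the sign function [13].

**Rational Approximation of Roots.** We need to approximate a root of a polynomial by rational functions of its coefficients, even when roots collide. The idea is to rank the roots by approximate pairwise comparisons and then average those of a given rank. The result is symmetric in the roots.

Let $D,b\ge1$ be integers. Put $K=C(b+D^2)$, where $C$ is a large absolute integer constant, and $N=40D^4K$. Choose integer parameters

$$0\le\tau\le D^2,\qquad B\in\{K,2K,\dots,D^2K\},\qquad -D\le r\le D,\qquad 1\le s\le D .$$

Let $\omega=(1+\mathrm i\tau)/(4D^2)$ and

$$\nu(\zeta)=\prod_{l=0}^B(1+2^l\zeta)^N,\qquad\varphi(\zeta)=\frac{\nu(\zeta)-\nu(-\zeta)}{\nu(\zeta)+\nu(-\zeta)} .$$

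Let $\Lambda_r$ be the polynomial of degree $2D$ that equals $1$ at $r$ and $0$ at the other integers of $[-D,D]$. Define

$$R(w_1,\dots,w_D)=\frac1s\sum_{i=1}^Dw_i\,\Lambda_r(\rho_i),\qquad\rho_i=\sum_{j=1}^D\varphi\big(\omega(w_i-w_j)\big).\tag{2}$$

**Lemma 4** *Let $w_1,\dots,w_D$ be complex numbers of modulus at most $1$. For some choice of $(\tau,B,r,s)$, no denominator in (2) vanishes and $|R(w)-w_1|\le2^{-b}$.*

*Proof.* Write $\zeta_{ij}=\omega(w_i-w_j)$, so that $|\zeta_{ij}|\le1$.

*Choice of $\tau$.* For a difference $w_i-w_j=\alpha+\mathrm i\beta$, at most one integer $\tau$ has $|\alpha-\tau\beta|<|\beta|/2$. Choose $\tau$ to avoid this for all pairs. Then

$$|(1+\mathrm i\tau)(\alpha+\mathrm i\beta)|\le(1+\tau)(3+2\tau)|\alpha-\tau\beta|,$$

and therefore

$$|\operatorname{Re}\zeta_{ij}|\ge\theta|\zeta_{ij}|,\qquad\theta=1/(10D^4).\tag{3}$$

*Choice of $B$.* The $D^2$ intervals $(2^{-B-K},2^{-B})$ are disjoint, so one of them contains no $|\zeta_{ij}|$. Choose that $B$. Call $i$ and $j$ *close* if $|\zeta_{ij}|\le2^{-B-K}$. Because of the gap, closeness is an equivalence relation.

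Put $e_{ij}=0$ for close pairs and $e_{ij}=\operatorname{sign}\operatorname{Re}\zeta_{ij}$ for the others. For the latter, (3) gives $|\operatorname{Re}\zeta_{ij}|\ge\theta2^{-B}>2^{1-B-K}$. So $e_{ij}$ depends only on the classes of $i$ and $j$, and it orders the classes linearly. The integers $r_i=\sum_je_{ij}\in[-D,D]$ are thus equal exactly for close indices. Let $r=r_1$, and let $s$ be the size of the class of $1$.

*Accuracy of the comparisons.* Let $\zeta=\zeta_{ij}$ with $e_{ij}=1$. Every ratio $(1-2^l\zeta)/(1+2^l\zeta)$ has modulus at most $1$. For some $l\in[0,B]$, the number $\xi=2^l\zeta$ has $\frac12\le|\xi|\le1$, and by (3)

$$\Big|\frac{1-\xi}{1+\xi}\Big|^2=1-\frac{4\operatorname{Re}\xi}{|1+\xi|^2}\le1-\frac\theta2 .$$

Hence $|\nu(-\zeta)/\nu(\zeta)|\le e^{-N\theta/4}=e^{-K}$, and $|\varphi(\zeta)-1|\le4e^{-K}$. The case $e_{ij}=-1$ follows because $\varphi$ is odd.

For a close pair, $\sum_l|2^l\zeta|\le2^{1-K}$, so $|\nu(\pm\zeta)-1|\le4N2^{-K}\le\frac12$. In every case, then, $\varphi(\zeta_{ij})$ is defined and

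$$|\varphi(\zeta_{ij})-e_{ij}|\le\varepsilon_0:=8N2^{-K}.$$

*Accuracy of $R$.* We have $|\rho_i-r_i|\le D\varepsilon_0\le1$. On the disc of radius $D+1$ about the origin, $|\Lambda_r'|\le2D(2D+1)^{2D}$. Replacing each $\rho_i$ by $r_i$ in (2) gives the mean of the $w_i$ in the class of $1$, which is within $4D^22^{-K}$ of $w_1$. Hence

$$|R(w)-w_1|\le2D^3(2D+1)^{2D}\varepsilon_0+4D^22^{-K}\le2^{-b}$$

for $C$ large enough. ∎

A *piecewise rational function* is given by a list of quantifier-free formulas that define disjoint sets, together with a rational function for each set whose denominator does not vanish there.

**Lemma 5** *Fix $k$. Let $W$ be a function on a subset of $\mathbb R^k$ whose graph is given by a quantifier-free formula with rational coefficients, and suppose $|W|\le2^b$. In time polynomial in $b$ and the length of the formula, one can compute a piecewise rational $\widetilde W$ with the same domain and $|\widetilde W-W|\le2^{-b}$.*

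*Proof.* Fix $x$ in the domain. The formula holds for just one value $y=W(x)$. So this value is a root of $P(x,\cdot)$ for some polynomial $P$ of the formula with $P(x,\cdot)\not\equiv0$. Let $D=\deg_yP$. Some $c\in\{0,2,\dots,2D\}$ is at distance at least $1$ from all complex roots of $P(x,\cdot)$.

The polynomial

$$w^DP(x,c+1/w)\,/\,P(x,c)\tag{4}$$

is monic of degree $D$ in $w$, and its roots lie in the closed unit disc. One of them is $w_1=1/(W(x)-c)$, which is real and has $|w_1|\ge1/(2^b+2D)$. Apply Lemma 4 with $O(b+\log D)$ bits of accuracy. For some choice of parameters, $c+1/\operatorname{Re}R$ is then defined and within $2^{-b}$ of $W(x)$.

There are polynomially many choices of $(P,c,\tau,B,r,s)$. We show that for each of them $R$ can be computed as a rational function of $x$. Let $A(x)$ be the companion matrix of (4), and put

$$Z=\omega(A\otimes I-I\otimes A).$$

Divide $\varphi(Z)$ into blocks of order $D$, and let $Y$ be the $D\times D$ matrix of their traces. In a basis that makes $A$ triangular, $Z$ is triangular with diagonal entries $\zeta_{ij}$, and $Y$ is triangular with diagonal entries $\rho_i$. Therefore

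$$R=\tfrac1s\operatorname{tr}\big(A\,\Lambda_r(Y)\big).$$

This formula evaluates polynomials of polynomial degree at matrices of order at most $D^2$, and takes one inverse. After denominators are cleared, all entries are polynomials in $k$ variables of polynomial degree and bit length, so the computation takes polynomial time. The only divisions are by $P(x,c)$ and $\det(\nu(Z)+\nu(-Z))$. Both are nonzero at $x$ for the choice made above. We discard choices for which either vanishes identically. Since $x$ is real, $\operatorname{Re}R$ is also a rational function of $x$.

We now have a list of rational functions, at least one of which is defined and accurate at each point of the domain. Quantifier elimination gives the set where each one is defined and accurate. Assign each point to the first such function in the list. ∎

**The Dynamic Program.** Lemma 5 lets us add value functions without leaving polynomial size.

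*Proof of Theorem 3.* Take a depth-first search forest of the interaction graph. Its root-to-leaf chains have at most $k$ vertices, and every edge joins a vertex to one of its ancestors. The variables of a term or constraint form a clique, so they lie on one chain. Assign each term, constraint and bound to its deepest variable. Let $F_v$ be the sum of the terms assigned to $v$, and $\Gamma_v$ the conjunction of the constraints and bounds assigned to $v$.

Let $x_{<v}$ be the vector of proper ancestors of $v$. Define

$$W_v(x_{<v})=\inf_{x_v}\Big\{F_v(x_{<v},x_v)+\sum_{c\text{ child of }v}W_c(x_{<v},x_v)\Big\}.\tag{5}$$

The infimum is over those $x_v$ for which $\Gamma_v$ holds and all the $W_c$ are defined. If there is no such $x_v$, then $W_v$ is undefined at $x_{<v}$. Problem (1) is feasible exactly when the constants $W_v$ at the roots are all defined, and its value is then their sum.

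Choose $b$, polynomially bounded, so that $n2^{-b}\le\min\{1,\varepsilon\}$ and $1+\sum_j|f_j|\le2^b$ on $[\ell,u]$. Working from the leaves upward, we compute piecewise rational functions $\widetilde W_v$. Each has exactly the domain of $W_v$ and error at most $n_v2^{-b}$, where $n_v$ is the size of the subtree at $v$. There are three steps at each vertex.

1. List the realizable sign vectors of all polynomials that define the pieces of the children's functions. On each sign vector, every $\widetilde W_c$ is either undefined or a single rational function. Add these functions and $F_v$. The degree and bit length of the sum are polynomial in the total size of the summands.
2. Impose $\Gamma_v$ and take the infimum over $x_v$. The graph of the resulting function is first-order definable with $k+O(1)$ variables. Eliminate the quantifiers.
3. Apply Lemma 5.

The first two steps are exact, and taking an infimum does not increase a uniform error. The third preserves the domain and adds at most $2^{-b}$ to the error. This proves the claims on domain and error.

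Let $L$ be the input length. If the functions of the children have descriptions of size at most $S$, then the work at $v$ takes time at most $(nS+L+b)^{c_k}$, where $c_k$ depends only on $k$. There are at most $k$ levels, so the total time is polynomial.

To find the box, bisect the intervals of the variables one at a time. At each step, solve both halves to accuracy $\varepsilon'$ and keep a feasible half with the least estimate. The interaction graph is unchanged, and the optimal value rises by at most $2\varepsilon'$. A polynomial number $J$ of steps suffices, so we may take $\varepsilon'=\varepsilon/(4J)$. ∎

*Proof of Theorem 1(a).* If $\mathcal G$ omits the path on $k+1$ vertices, then no graph in $\mathcal G$ contains it. Substituting $z_{ij}=x_ix_j$ turns Optimization into an instance of (1) with interaction graph $G$. Theorem 3 solves it, and also gives rational points arbitrarily close to nearly optimal points of $M_G$.

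For Separation we may assume $M_G\ne\emptyset$. Let $H$ be the set of points within distance $\varepsilon/2$ of $\operatorname{conv}M_G$. By the above, $H$ is a convex body with computable inner and outer balls and a polynomial-time weak optimization oracle. It therefore has a polynomial-time weak separation oracle [9, Chapter 4].

Call this oracle at $y$ with tolerance $\delta=\varepsilon/8$. It may assert that $y$ is within $\delta$ of $H$, and then $y$ is within $\varepsilon$ of the hull. Otherwise it returns $a$ with $\|a\|_\infty=1$ such that $a^\top v\le a^\top y+\delta$ for every $v$ whose $\delta$-ball lies in $H$. This includes all points within $3\varepsilon/8$ of $M_G$. Hence $a^\top v\le a^\top y-\varepsilon/4$ is valid for $M_G$, and it is violated by $y$. ∎

## 4. Concluding Remarks

Unless P = NP, a subgraph-closed class of graphs admits polynomial-time separation over the joint hull of bounded bilinear products exactly when it has bounded treedepth. The hardness on paths is of the weak kind, as the reduction needs exponentially small tolerances. It is therefore compatible with the approximations of [4].

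The algorithm of Section 3 is a complexity result. Its exponent grows quickly with the treedepth, and it has not been implemented. A practical separation routine for stars and other shallow trees would be a natural next step. We also leave open whether the hull is always semidefinite representable for paths on four to seven vertices.
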